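# Fitting the Dither to the Source: Reconstruction Bounds Within a Factor Eight of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

How much protection against reconstruction can be certified from a bound on information leakage? Bourne and Allison (2026) bound the squared error of every informed attack by adding Gaussian dither to a record and applying the Shannon lower bound. We allow any zero-mean dither, with a law that may depend on the record, and prove that the best choice makes the bound optimal up to a universal constant. For every finite-precision source, dimension and leakage $\gamma$, the resulting bound $L$ satisfies $D(8\gamma)\le L(\gamma)\le D(\gamma)$. Here $D$ is the distortion–rate function, the most that any argument from leakage alone can guarantee. With Gaussian dither the corresponding factor can be of order $\sqrt m$ in dimension $m$, however the dither scale, rotation and block size are chosen. The optimisation over dithers reduces to a convex program. On a sample it can be solved in polynomial time, and it gives a confidence bound whose sampling margin does not depend on the dimension.

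## 1 Introduction

A DP-SGD schedule limits the information that training reveals about one record. To interpret that limit, an analyst needs to convert it into an error that every reconstruction attack must incur. Bourne and Allison (2026) give such a conversion. If $z\in\mathbb R^m$ represents the target record and training leaks at most $\gamma$ nats about it, their main theorem (Theorem 3.6) states that every attack $\hat z$ satisfies

$$
\mathbb E\|z-\hat z\|^2\ \ge\ \frac{m}{2\pi e}\,e^{2(h(z+W)-\gamma)/m}-\mathbb E\|W\|^2,\qquad W\sim\mathcal N(0,s^2I_m),\tag{1}
$$

where the dither $W$ is independent of $z$. Because (1) can be weak for images, they apply it to low-dimensional orthogonal blocks. Each block then pays the whole leakage. Their experiments attribute a loss of $0.10$–$0.33$ in normalised root-mean-square error to this charge.

The ideal conversion is the distortion–rate function $D(\gamma)$. It is an infimum over channels into $\mathbb R^m$, so exhibiting a channel bounds it only from above, whereas a privacy guarantee needs a bound from below. The appeal of (1) is that every dither gives a valid lower bound. We ask how close such bounds can come to $D$.

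They come within a constant factor in leakage, for every source. The proof of (1) needs only $\mathbb E[W\mid z]=0$, so the dither can be fitted to the source. Our main work is to show that if no such dither certifies a given error, then some release with at most eight times the leakage achieves that error.

**Contributions.**

**A bound that is nearly optimal for every source.** The optimised bound is never below (1) and never below $D(8\gamma)$ (Theorem 3.2). It uses no blocks or rotation, and assumes nothing about the shape of the source.

**Polynomial-time computation.** The optimisation over dithers has a finite-dimensional convex dual (Lemma 3.4). On a sample, it can be solved in time polynomial in the sample size and dimension (Proposition 4.1).

**Finite-sample confidence.** The dither may be fitted to the estimation sample itself, with a sampling margin of the same form as for a fixed Gaussian dither (Proposition 5.1).

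**An unbounded improvement.** On an explicit source, (1) and all its orthogonal-block versions lose a factor of at least $\sqrt m/9$ in leakage (Proposition 6.1).

## 2 Related Work

**Reconstruction bounds.** The closest work is Bourne and Allison (2026), whose threat model and accountant we keep. Cairney-Leeming, Bombari and Mondelli (2026) apply the Shannon lower bound under zero-concentrated privacy and locate the reconstruction threshold for sources with entropy proportional to their effective dimension. Neither paper gives an approximation guarantee for arbitrary sources. Balle et al. (2022), Hayes et al. (2023) and Kulynych et al. (2025) bound attack success through a prior-only success probability. They use more of the mechanism than its mutual information, so our optimality statement does not cover them.

**Lower bounds on the distortion–rate function.** The Shannon lower bound is known to be tight at high resolution (Koch, 2016), and within an additive constant for log-concave scalar sources (Marsiglietti and Kostina, 2018). Yang and Mandt (2022) estimate lower bounds from data using the classical dual of the rate–distortion problem. Validity there requires the global maximum of a high-dimensional Gaussian mixture. We know of no earlier polynomial-time lower bound that loses only a constant factor in rate and nothing further in distortion.

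**Antecedents of the proof.** Talagrand (1987) compared subgaussian with Gaussian processes. Liu (2025) related Gaussian suprema to rate–distortion integrals, and van Handel (2025) strengthened the comparison to the convex order. That statement corresponds to the zero-rate end of our theorem (Section 6).

Lemma 3.5 adapts the argument of Zadik (2026), who expresses Gaussian width as an integrated estimation error and compares it with the Bayes error. We apply it to a weighted Wills functional, an object studied by Mourtada (2023). Lemma 3.6 applies debiasing by random truncation (McLeish, 2011; Rhee and Glynn, 2015) to the posterior-mean process of stochastic localisation (Eldan, 2013; El Alaoui and Montanari, 2022).

## 3 Method

We fix the adversary, state the bound, and then give the three lemmas behind the factor eight. Information is measured in nats. Throughout, $G$ is an independent standard Gaussian vector in $\mathbb R^m$, with density $\varphi$.

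### 3.1 Setting and threat model

The training records $x_i$ are i.i.d. and take finitely many values. A representation $\Psi$ is fixed independently of the data, training and attack. The target is $z=\Psi(x_i)\in\mathbb R^m$, with law $P$ and covariance $\Sigma$.

The adversary knows the source, the other records $X^{-i}$ and the parameter trajectory $\theta$. It returns a possibly randomised estimate $\hat z$. Let $\gamma$ be any upper bound on $I(x_i;\theta\mid X^{-i})$. Independence of the records and data processing give

$$
I(z;\hat z)\le I(x_i;\theta,X^{-i})=I(x_i;\theta\mid X^{-i})\le\gamma.\tag{2}
$$

We use nothing else about training. For Poisson-subsampled DP-SGD with sampling rates $q_t$, noise multipliers $\sigma_t$ and data-independent initialisation, Theorem 4.1 of Bourne and Allison allows

$$
\gamma=\sum_t \mathrm{KL}\big((1-q_t)\mathcal N(0,\sigma_t^2)+q_t\mathcal N(1,\sigma_t^2)\,\big\|\,\mathcal N(0,\sigma_t^2)\big).
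$$

**The benchmark.** The distortion–rate function is

$$
D(R):=\inf\{\mathbb E\|z-y\|^2:\ I(z;y)\le R\}.
$$

It is convex and nonincreasing, equals $\operatorname{tr}\Sigma$ at $R=0$, and vanishes at $R=H(z)$. No bound depending only on $P$ and $\gamma$ can exceed $D(\gamma)$, since a mechanism may release each record independently through a nearly optimal channel.

### 3.2 From leakage to distortion with a fitted dither

**Definition 3.1 (Centred dither).** A centred dither assigns to each value of $z$ a bounded probability density on $\mathbb R^m$ with mean zero and finite second moment. Given $z$, the vector $W$ is drawn from this density independently of everything else. Taking the supremum over centred dithers, set

$$
L(\gamma):=\sup_W\Big\{\frac{m}{2\pi e}\,e^{2(h(z+W)-\gamma)/m}-\mathbb E\|W\|^2\Big\}.\tag{3}
$$

The dither appears only in the analysis. Gaussian dithers qualify, so $L(\gamma)$ is at least the right side of (1) for every $s$. Letting $s\to0$ shows that $L\ge0$.

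**Theorem 3.2 (Nearly optimal reconstruction bound).** For every $m\ge1$, every finitely supported $P$ on $\mathbb R^m$ and every $\gamma\ge0$:

(i) every attack of Section 3.1 satisfies $\mathbb E\|z-\hat z\|^2\ge L(\gamma)$;

(ii) $D(8\gamma)\le L(\gamma)\le D(\gamma)$.

*Proof sketch.* Part (i) and the upper inequality follow the proof of (1), because the cross term still vanishes. The substance is the lower inequality. We dualise the choice of dither and turn each dual solution into a release with controlled error and leakage. Section 3.3 states the steps, and Appendix A gives the full proof. ∎

An attack's *advantage* is the amount by which its squared error falls below the prior-only error $\operatorname{tr}\Sigma$.

**Corollary 3.3 (Certified advantage).** The advantage that $L$ allows is at most eight times the largest advantage possible at leakage $\gamma$:

$$
\operatorname{tr}\Sigma-L(\gamma)\le 8\big(\operatorname{tr}\Sigma-D(\gamma)\big).
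$$

*Proof.* The function $\operatorname{tr}\Sigma-D$ is concave and vanishes at zero. Apply Theorem 3.2(ii). ∎

Blocks remain available. Summing $L$ over orthogonal blocks is valid, and is never worse than Corollary 3.7 of Bourne and Allison for those blocks, since each block may use their dither.

### 3.3 From dithers to releases

For $\tau>0$, define the *penalised entropy*

$$
\mathcal H_\tau(P):=\sup_W\Big\{h(z+W)-\frac{\mathbb E\|W\|^2}{2\tau}\Big\}-\frac m2\ln(2\pi\tau).
$$

The identity $\frac m{2\pi e}e^{2x/m}=\sup_{\tau>0}2\tau\big(x-\frac m2\ln(2\pi\tau)\big)$ gives

$$
L(\gamma)=\sup_{\tau>0}\,2\tau\big(\mathcal H_\tau(P)-\gamma\big).\tag{4}
$$

Also, $\mathcal H_\tau$ for $z$ equals $\mathcal H_1$ for $z/\sqrt\tau$, so it suffices to study $\tau=1$.

Write $z=z_J$, where $\Pr(J=j)=p_j>0$ for $j=1,\dots,M$. The points $z_j$ need not be distinct. For $c_j\in\mathbb R$ and $v_j\in\mathbb R^m$, put

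$$
g_j(w):=e^{-c_j+\langle v_j,w-z_j\rangle}\varphi(w-z_j),\qquad
\Phi(c,v):=\sum_jp_jc_j-1+\int\max_jg_j(w)\,dw.
$$

Each $g_j$ is a multiple of a Gaussian density:

$$
g_j=e^{-a_j}\varphi(\cdot-y_j),\qquad y_j:=z_j+v_j,\qquad a_j:=c_j-\tfrac12\|v_j\|^2.\tag{5}
$$

**Lemma 3.4 (Convex dual).** The function $\Phi$ is convex and attains its minimum, and $\mathcal H_1(P)=\min\Phi$.

For a finitely supported random vector $Y$, write

$$
\operatorname{mmse}(r):=\mathbb E\big\|Y-\mathbb E[Y\mid rY+G]\big\|^2.
$$

The next two lemmas express the dual objective and the cost of a release through this one function.

**Lemma 3.5 (Lower bound on the dual).** For any $y_j\in\mathbb R^m$ and $a_j\in\mathbb R$, with $Y=y_J$,

$$
\mathbb E a_J+\ln\int\max_je^{-a_j}\varphi(w-y_j)\,dw\ \ge\ \int_0^1r\operatorname{mmse}(r)\,dr+\frac12\int_1^\infty\operatorname{mmse}(r)\,dr.
$$

**Lemma 3.6 (An unbiased release).** From any finitely supported $Y$ and independent randomness one can generate $\hat Y$ with $\mathbb E[\hat Y\mid Y]=Y$ and

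$$
\mathbb E\|\hat Y-Y\|^2=\frac12\int_2^\infty\operatorname{mmse}(r)\,dr,\qquad
I(Y;\hat Y)\le\int_0^\infty\min(r,2)\operatorname{mmse}(r)\,dr.
$$

Comparing the weights in these integrals gives the inequality on which Theorem 3.2 rests:

$$
2\tau\,\mathcal H_\tau(P)\ \ge\ \inf_{R\ge0}\Big\{D(R)+\frac{\tau R}{4}\Big\}\qquad\text{for every }\tau>0.\tag{6}
$$

## 4 Computing the bound

The objective $\Phi$ contains an $m$-dimensional integral. By (5), both the integral and its subgradients can be estimated by sampling from the individual Gaussians. Let $P_n$ be the empirical law of $n\ge2$ points in $\mathbb R^m$.

**Proposition 4.1 (Polynomial-time evaluation).** Given the points, $\tau>0$ and $\epsilon,\delta\in(0,1)$, a randomised algorithm returns $\hat{\mathcal H}_\tau$ such that $|\hat{\mathcal H}_\tau-\mathcal H_\tau(P_n)|\le\epsilon$ with probability at least $1-\delta$. Its number of elementary real operations and Gaussian draws is polynomial in $n$, $m$, $1/\epsilon$ and $\ln(1/\delta)$, independently of $\tau$ and the scale of the data.

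*Proof sketch.* The minimisers of $\Phi$ lie in an explicit convex set of polynomial diameter. On that set there are unbiased subgradients with polynomial second moment, so stochastic subgradient descent applies. See Appendix B. ∎

## 5 A confidence bound from a sample

Now let $P_n$ come from an i.i.d. sample of $P$, and let $D_n$ be its distortion–rate function. Let $\Delta>0$ be a known upper bound on the diameter of the support of $P$. Before seeing the sample, fix $\eta>0$, $\alpha,\epsilon\in(0,1)$ and a grid

$$
\mathcal G=\{2\Delta^2(1+\eta)^{-k}:k=0,\dots,K\},
$$

with smallest element $\tau_{\min}$. For each $\tau\in\mathcal G$, compute $\hat{\mathcal H}_\tau$ with $\delta=\alpha/(2|\mathcal G|)$. With $H_b$ the binary entropy, set

$$
t_{\rm MD}:=H_b(1/n)\sqrt{\frac n2\ln\frac{2|\mathcal G|}{\alpha}},\qquad
\hat L:=\max_{\tau\in\mathcal G}\,2\tau\big(\hat{\mathcal H}_\tau-\epsilon-t_{\rm MD}-\gamma\big)_+.
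$$

**Proposition 5.1 (Coverage and quality).** With probability at least $1-\alpha$ over the sample and the algorithm, $\hat L\le L(\gamma)$, so every attack has population error at least $\hat L$. On the same event,

$$
\hat L\ \ge\ D_n\big(8(1+\eta)(\gamma+2\epsilon+t_{\rm MD})\big)-\tfrac14\tau_{\min}\ln n.
$$

*Proof sketch.* Bourne and Allison control their plug-in entropy through its downward bias and a bounded-differences constant $H_b(1/n)$. Both properties survive the supremum over dithers. The second claim applies (6) to $P_n$. See Appendix C. ∎

## 6 Examples

We ask how large the gain over (1) can be, and how much of the factor eight is real. For a centred source, $\mathbb E\|z+W\|^2=\operatorname{tr}\Sigma+\mathbb E\|W\|^2$. Hence

$$
\mathcal H_\tau(P)=\frac{\operatorname{tr}\Sigma}{2\tau}-\inf_W\mathrm{KL}\big(z+W\,\|\,\mathcal N(0,\tau I)\big).\tag{7}
$$

A good dither therefore makes the source look Gaussian.

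**A gap that blocks cannot close.** For an orthogonal matrix $U$ and $k\mid m$, Corollary 3.7 of Bourne and Allison splits $\sqrt{m/k}\,Uz$ into blocks of length $k$. Its bound is the positive part of

$$
\frac k{2\pi e}\,e^{2(\bar h-\gamma)/k}-ks^2,\tag{8}
$$

where $\bar h$ is the average block entropy after adding $\mathcal N(0,s^2I_k)$. The case $k=m$ is (1).

**Proposition 6.1 (Separation).** Let $z=\sqrt{2/m}\,B\xi$, where $B$ is uniform on $\{0,1\}$ and $\xi$ is independent and uniform on $\{\pm1\}^m$. Then $\operatorname{tr}\Sigma=1$ and

$$
L(\gamma)\ge1-\frac{2\pi\gamma}{m}.
$$

For $\gamma\ge\ln2$ and every $k$, $U$ and $s$, the bound (8) is at most

$$
1-\sqrt{1-e^{-4(\gamma-\ln2)/m}}.
$$

In particular, at $\gamma=2\ln2$, the bound (8) can reach $D(C\gamma)$ only if $C\ge\sqrt m/9$.

The proof is in Appendix D. As an illustration, take this source as known, let $m=49{,}152$, and require an advantage of at most $0.01$. The bound $L$ certifies this at $112$ bits of leakage. No choice in (8) certifies it at $3$ bits.

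**Gaussian sources.** The proof of Theorem 3.2(i) needs only conditional centring, finite second moments and finite $h(z+W)$, so it also covers Gaussian $z$. Let $\Sigma$ have eigenvalues $\lambda_k$, and choose $\tau$ with $\gamma=\frac12\sum_k\ln_+(\lambda_k/\tau)$. Add independent Gaussian dither of variance $(\tau-\lambda_k)_+$ in the $k$-th eigendirection. The bound becomes

$$
m\tau-\sum_k(\tau-\lambda_k)_+=\sum_k\min(\lambda_k,\tau).
$$

This is the reverse water-filling formula for $D(\gamma)$, so nothing is lost for any covariance.

**The constant is at least $\pi/2$.** Talagrand's (1996) transport inequality states that

$$
\mathcal W_2^2\big(\nu,\mathcal N(0,\tau I)\big)\le2\tau\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,\tau I)\big),
$$

where $\mathcal W_2$ is the Wasserstein distance. For $z$ uniform on $\{\pm1\}$, every centred dither has $\mathbb E|z+W|\ge1$. Thus (4) and (7) give

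$$
1-L(\gamma)\ge\inf_{\tau>0}\Big\{2\tau\gamma+\big(1-\sqrt{2\tau/\pi}\big)_+^2\Big\}=\frac{\pi\gamma}{1+\pi\gamma}.
$$

On the other hand, $D(R)\ge1-2R$ by (11) below. Letting $\gamma\to0$ shows that eight cannot be replaced by a constant below $\pi/2$.

**Subgaussian sources.** Suppose $\mathbb Ee^{\langle v,z\rangle}\le e^{\|v\|^2/2}$ for all $v$. The Donsker–Varadhan inequality gives $D(R)\ge\operatorname{tr}\Sigma-2R$. By (6), the infimum in (7) is then zero at $\tau=8$. Jensen's inequality and the transport inequality yield $\mathbb Ef(z)\le\mathbb Ef(\sqrt8\,G)$ for every convex Lipschitz $f$. For finitely supported laws, this recovers the comparison of van Handel (2025) with constant $\sqrt8$.

## 7 Conclusion

With a dither fitted to the source, the bound of Bourne and Allison comes within a factor eight in leakage of the best possible conversion from mutual information to squared error. The factor is the same for every source, representation and dimension. The bound can be computed from a sample in polynomial time, with finite-sample coverage.

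**Limitations.** Optimality is among bounds that see the mechanism only through $\gamma$, and DP-SGD may protect more than its leakage suggests. The quality guarantee of Proposition 5.1 is relative to the empirical source. On its coverage event, $\hat L\le D_n(\gamma)\le(1-\gamma/\ln n)_+D_n(0)$, so the logarithmic sample ceiling of the earlier estimator remains. Our polynomial running-time bound has high degree, and we have not measured the gain on image data.

**Future work.** The best constant in Theorem 3.2 lies between $\pi/2$ and $8$. A practical solver for $\Phi$ would show how close to $D$ the bound comes on real sources.

## A Proof of the reconstruction bound

We use two standard facts. Gibbs' inequality says that, for a positive integrable function $g$ and a random vector $V$ of finite entropy,

$$
h(V)+\mathbb E\ln g(V)\le\ln\int g.\tag{9}
$$

The I-MMSE identity (Guo, Shamai and Verdú, 2005) says that, for square-integrable $Y$,

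$$
I(Y;rY+G)=\int_0^ru\operatorname{mmse}(u)\,du.\tag{10}
$$

The estimator $(rY+G)/r$ shows that $\operatorname{mmse}(r)\le m/r^2$. All integrals of $\operatorname{mmse}$ below are therefore finite.

### A.1 Validity

Let $y$ be any random vector with $I(z;y)\le\gamma$ and finite squared error. Draw a centred dither $W$, conditionally independent of $y$ given $z$. Data processing gives $I(z+W;y)\le\gamma$. By Gaussian maximum entropy,

$$
h(z+W)-\gamma\le h(z+W\mid y)\le h(z+W-y)\le\frac m2\ln\Big(\frac{2\pi e}m\,\mathbb E\|z+W-y\|^2\Big).
$$

Since $\mathbb E[W\mid z,y]=0$, the last expectation equals $\mathbb E\|z-y\|^2+\mathbb E\|W\|^2$. Rearranging and taking the supremum over $W$ gives $\mathbb E\|z-y\|^2\ge L(\gamma)$. This proves $L(\gamma)\le D(\gamma)$ and, by (2), part (i). ∎

### A.2 Proof of Lemma 3.4

**Step 1: Convexity and coercivity.** For fixed $w$, each $g_j(w)$ is the exponential of an affine function of $(c,v)$. Maxima and integrals preserve convexity, so $\Phi$ is convex. It is finite, hence continuous.

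Put $g=\max_jg_j$. Since $g\ge\sum_jp_jg_j$, equation (5) gives

$$
\Phi(c,v)\ge\sum_jp_j\Big(\tfrac12\|v_j\|^2+a_j+e^{-a_j}-1\Big).
$$

The right side tends to infinity with $\|(c,v)\|$, so the minimum is attained.

**Step 2: Every dither is bounded by $\Phi$.** Draw $W$ given $z=z_J$, so that $\mathbb E[W\mid J]=0$. Then

$$
\mathbb E\ln g_J(z+W)=-\sum_jp_jc_j-\frac m2\ln(2\pi)-\frac12\mathbb E\|W\|^2.\tag{$*$}
$$

Apply (9), using $g\ge g_J$ and $\ln x\le x-1$. This gives

$$
h(z+W)-\tfrac12\mathbb E\|W\|^2-\tfrac m2\ln(2\pi)\le\Phi(c,v).
$$

Hence $\mathcal H_1(P)\le\min\Phi$.

**Step 3: Constructing a dither.** For $\beta>1$, let

$$
f=\Big(\sum_jg_j^\beta\Big)^{1/\beta},\qquad \pi_j=(g_j/f)^\beta.
$$

Define $\Phi_\beta$ by replacing $g$ with $f$ in $\Phi$. Then $\Phi_\beta\ge\Phi$, so $\Phi_\beta$ is coercive.

We have $\partial f/\partial\ln g_j=\pi_jf\le g_j$. The Gaussian tails of the $g_j$ therefore justify differentiation under the integral. At a minimiser of $\Phi_\beta$, the derivatives in $c_j$ and $v_j$ vanish:

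$$
\int\pi_jf=p_j,\qquad\int(w-z_j)\,\pi_j(w)f(w)\,dw=0.
$$

Summing the first identity shows that $f$ is a probability density. In particular, $\min\Phi_\beta=\sum_jp_jc_j$.

Given $J=j$, draw $z+W$ from the density $\pi_jf/p_j$. This density is bounded, has Gaussian tails and has mean $z_j$. Conditioning on $z$ only mixes indices with the same $z_j$, so $W$ is a centred dither. The marginal density of $z+W$ is $f$.

**Step 4: Its value.** We have $\ln f=\ln g_J-\beta^{-1}\ln\pi_J$. Also,

$$
-\mathbb E\ln\pi_J(z+W)=H(J\mid z+W)\le\ln M.
$$

Identity $(*)$ applies because $\mathbb E[W\mid J]=0$. Therefore

$$
h(z+W)-\tfrac12\mathbb E\|W\|^2-\tfrac m2\ln(2\pi)\ \ge\ \sum_jp_jc_j-\frac{\ln M}\beta\ \ge\ \min\Phi-\frac{\ln M}\beta.
$$

Let $\beta\to\infty$. ∎

### A.3 Proof of Lemma 3.5

**Step 1: Reduction to a random maximum.** Let $g(w)=\max_je^{-a_j}\varphi(w-y_j)$. For $r>0$, define

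$$
\psi(r):=\max_j\Big\{\langle G,y_j-Y\rangle-\frac r2\|y_j-Y\|^2-a_j+a_J\Big\}.
$$

The choice $j=J$ shows that $\psi(r)\ge0$. Expanding the square gives

$$
\ln g(Y+G)=\ln\varphi(G)+\psi(1)-a_J.
$$

Apply (9) to $Y+G$. Since $h(Y+G)+\mathbb E\ln\varphi(G)=I(Y;Y+G)$,

$$
\mathbb Ea_J+\ln\int g\ \ge\ I(Y;Y+G)+\mathbb E\psi(1).
$$

By (10), the first term on the right is $\int_0^1r\operatorname{mmse}(r)\,dr$.

**Step 2: The maximiser is an estimator.** Let $j(r)$ be the smallest maximising index in $\psi(r)$. After dropping terms independent of $j$, it is the smallest maximiser of

$$
\langle rY+G,y_j\rangle-\frac r2\|y_j\|^2-a_j.
$$

Thus $y_{j(r)}$ is a function of $rY+G$, and $\mathbb E\|y_{j(r)}-Y\|^2\ge\operatorname{mmse}(r)$.

**Step 3: Integration.** For each realisation, $\psi$ is a maximum of finitely many affine functions of $r$. Except at finitely many points, its derivative is $-\frac12\|y_{j(r)}-Y\|^2$. As $\psi\ge0$,

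$$
\psi(1)\ge\frac12\int_1^\infty\|y_{j(r)}-Y\|^2\,dr.
$$

Take expectations and use Step 2. ∎

### A.4 Proof of Lemma 3.6

**Step 1: Nested observations.** Let $(B_u)$ be an independent Brownian motion in $\mathbb R^m$, and set $O_u=uY+B_u$. For $u\le r^2$,

$$
O_u-\frac u{r^2}O_{r^2}=B_u-\frac u{r^2}B_{r^2}.
$$

This Brownian bridge is independent of $(Y,O_{r^2})$. The path up to time $r^2$ therefore has the same posterior and mutual information as $O_{r^2}/r$, which is an observation of the form $rY+G$.

Let $\mu_r$ be the posterior mean of $Y$ given this path, and put $d_r=\mu_r-Y$. Then $\mathbb E\|d_r\|^2=\operatorname{mmse}(r)$. For $r'\le r$, the difference $d_{r'}-d_r$ is a function of the path up to time $r^2$, so it is orthogonal to $d_r$. Hence

$$
\mathbb E\langle d_r,d_{r'}\rangle=\operatorname{mmse}(\max(r,r')).
$$

**Step 2: The release.** Draw $S$ independently with density $2/r^2$ on $[2,\infty)$, so that $\Pr(S>r)=\min(1,2/r)$. Define

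$$
\hat Y:=\frac S2\,\mu_S-\frac12\int_2^S\mu_r\,dr.
$$

Since $\frac S2-\frac{S-2}2=1$,

$$
\hat Y-Y=\frac S2\,d_S-\frac12\int_2^Sd_r\,dr.
$$

Averaged over $S$, each of the two terms on the right equals $\int_2^\infty d_r\,r^{-1}dr$. Fubini's theorem applies because $\mathbb E\|d_r\|\le\sqrt m/r$. Thus $\mathbb E[\hat Y\mid Y]=Y$.

**Step 3: Its error.** By Step 1,

$$
\mathbb E\big[\|\hat Y-Y\|^2\mid S\big]=\Big(\frac{S^2}4-\frac{S(S-2)}2\Big)\operatorname{mmse}(S)+\frac12\int_2^S(r-2)\operatorname{mmse}(r)\,dr.
$$

Averaging over $S$ gives

$$
\mathbb E\|\hat Y-Y\|^2=\int_2^\infty\Big[\Big(\frac2r-\frac12\Big)+\frac{r-2}r\Big]\operatorname{mmse}(r)\,dr=\frac12\int_2^\infty\operatorname{mmse}(r)\,dr.
$$

**Step 4: Its leakage.** The vector $\hat Y$ is a function of $S$ and the path up to time $S^2$, and $S$ is independent of $(Y,O)$. Data processing, Step 1 and (10) give

$$
I(Y;\hat Y)\le\mathbb E\int_0^Sr\operatorname{mmse}(r)\,dr=\int_0^\infty\min(r,2)\operatorname{mmse}(r)\,dr.\qquad∎
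$$

### A.5 The factor eight

**Step 1: Proof of (6).** Fix $(c,v)$. Define $y_j$ and $a_j$ by (5), let $Y=y_J$, and generate $\hat Y$ by Lemma 3.6. The extra randomness is independent of $J$, so $\mathbb E[\hat Y\mid J]=Y$. Consequently,

$$
\mathbb E\|z-\hat Y\|^2=\mathbb E\|z-Y\|^2+\mathbb E\|\hat Y-Y\|^2,\qquad I(z;\hat Y)\le I(Y;\hat Y).
$$

By Lemma 3.6,

$$
\frac12\mathbb E\|\hat Y-Y\|^2+\frac18I(Y;\hat Y)\le\int_0^2\frac r8\operatorname{mmse}(r)\,dr+\Big(\frac14+\frac14\Big)\int_2^\infty\operatorname{mmse}(r)\,dr.
$$

This is at most the right side of Lemma 3.5, because $r/8\le r$ on $[0,1]$ and $r/8\le1/2$ on $[1,2]$. Using $c_j=\frac12\|z_j-y_j\|^2+a_j$ and $x-1\ge\ln x$, we obtain

$$
\begin{aligned}
\Phi(c,v)&\ge\frac12\mathbb E\|z-Y\|^2+\mathbb Ea_J+\ln\int\max_jg_j\\
&\ge\frac12\mathbb E\|z-\hat Y\|^2+\frac18I(z;\hat Y)\\
&\ge\frac12\inf_{R\ge0}\Big\{D(R)+\frac R4\Big\}.
\end{aligned}
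$$

Lemma 3.4 now gives (6) at $\tau=1$. For general $\tau$, apply this to $z/\sqrt\tau$, whose distortion–rate function is $D/\tau$.

**Step 2: Supporting lines.** If the support has diameter at most $\Delta$, Pinsker's inequality gives

$$
\|\mathbb E[z\mid y]-\mathbb Ez\|^2\le\tfrac12\Delta^2\,\mathrm{KL}(P_{z\mid y}\,\|\,P).
$$

The conditional mean minimises squared error, so averaging over $y$ yields

$$
D(R)\ge\operatorname{tr}\Sigma-\tfrac12\Delta^2R.\tag{11}
$$

The function $D$ is convex and nonincreasing, with $D(0)=\operatorname{tr}\Sigma$. For every $R_0\ge0$ there is therefore a $\tau_0\in[0,2\Delta^2]$ such that

$$
D(R)+\frac{\tau_0R}4\ge D(R_0)+\frac{\tau_0R_0}4\qquad\text{for all }R\ge0.\tag{12}
$$

**Step 3: Conclusion.** Take $R_0=8\gamma$. If $\tau_0=0$, then $D(8\gamma)=\inf D=0\le L(\gamma)$. Otherwise (4), (6) and (12) give

$$
L(\gamma)\ge2\tau_0\mathcal H_{\tau_0}(P)-2\tau_0\gamma\ge D(8\gamma).
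$$

This completes the proof of Theorem 3.2. ∎

## B Proof of Proposition 4.1

Rescale the points so that $\tau=1$, and take $p_j=1/n$.

**Step 1: A bounded domain.** At a minimiser of $\Phi$, differentiating along a common shift of the $c_j$ gives $\int\max_jg_j=1$. Hence $e^{-a_j}=\int g_j\le1$, which means $c_j\ge\frac12\|v_j\|^2$.

The choice $c_j=\ln n$, $v_j=0$ has $\Phi\le\ln n$. A minimiser therefore has $\frac1n\sum_jc_j\le\ln n$, and lies in

$$
\mathcal K=\big\{(c,v):\ \tfrac12\|v_j\|^2\le c_j\le n\ln n\ \text{ for all }j\big\}.
$$

This set is convex, with diameter $O(n^{3/2}\ln n)$. Projection onto it separates over $j$. By rotational symmetry, each piece is a planar projection that requires solving at most a cubic equation.

**Step 2: Unbiased estimates.** At a point of $\mathcal K$, let $\Omega_j$ be the set of $w$ at which $j$ is the smallest maximiser of $g_j(w)$. In the manner of Karp and Luby (1983), draw $G$ and set

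$$
\chi_j=e^{-a_j}\mathbf 1\{y_j+G\in\Omega_j\}\in[0,1].
$$

This takes $O(n^2m)$ operations. By (5), $\mathbb E\sum_j\chi_j=\int\max_jg_j$.

With the sets $\Omega_j$ held fixed, $\sum_j\int_{\Omega_j}g_j$ is a smooth convex minorant of $\int\max_jg_j$. The two agree at the current point, so the gradient of the minorant is a subgradient. Therefore

$$
\Big(\frac1n-\chi_j,\ \chi_j\,(v_j+G)\Big)_{j\le n}
$$

is an unbiased subgradient of $\Phi$. Its second moment is at most $n(1+2n\ln n+m)$.

**Step 3: Optimisation.** We use the following guarantee (Nemirovski et al., 2009). Suppose a convex function on a compact convex set of diameter $A$ has unbiased subgradients with second moment at most $V^2$. Then $N$ steps of projected subgradient descent, with step size $A/(V\sqrt N)$ and averaging, have expected suboptimality at most $AV/\sqrt N$.

Choose a polynomial $N$ that makes this at most $\epsilon/4$. By Markov's inequality, a run is $\epsilon/2$-optimal with probability at least $1/2$. Among $\lceil\log_2(2/\delta)\rceil$ independent runs, one is $\epsilon/2$-optimal with probability at least $1-\delta/2$.

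Estimate $\Phi$ at each output using fresh copies of $\sum_j\chi_j\in[0,n]$. By Hoeffding's inequality, polynomially many copies make all estimates accurate to $\epsilon/2$ with probability at least $1-\delta/2$. The smallest estimate is then within $\epsilon$ of $\min\Phi=\mathcal H_1(P_n)$. ∎

## C Proof of Proposition 5.1

**Step 1: Mixtures.** For a finite mixture $Q=\sum_k\lambda_kQ_k$ of finitely supported laws,

$$
\sum_k\lambda_k\mathcal H_\tau(Q_k)\le\mathcal H_\tau(Q)\le\sum_k\lambda_k\mathcal H_\tau(Q_k)+H(\lambda).\tag{13}
$$

Indeed, the entropy of a mixture exceeds the average component entropy by between $0$ and $H(\lambda)$, while the penalty $\mathbb E\|W\|^2$ averages exactly. For the left inequality, choose a dither for each $Q_k$ and mix the joint laws, which gives a centred dither for $Q$. For the right inequality, use a given dither for $Q$ on each component.

**Step 2: Coverage.** The law $P$ is the average of the finitely many possible values of $P_n$. So (13) gives $\mathbb E\mathcal H_\tau(P_n)\le\mathcal H_\tau(P)$.

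Write $P_n$ as a mixture of one point mass and the empirical law of the other $n-1$ points. By translation invariance, all point masses have the same $\mathcal H_\tau$. By (13), changing that one point changes $\mathcal H_\tau(P_n)$ by at most $H_b(1/n)$. McDiarmid's inequality gives

$$
\Pr\big[\mathcal H_\tau(P_n)>\mathcal H_\tau(P)+t_{\rm MD}\big]\le\exp\Big(-\frac{2t_{\rm MD}^2}{nH_b(1/n)^2}\Big)=\frac\alpha{2|\mathcal G|}.
$$

Take a union bound over these events and the algorithm's failures. With probability at least $1-\alpha$, every $\tau\in\mathcal G$ satisfies

$$
|\hat{\mathcal H}_\tau-\mathcal H_\tau(P_n)|\le\epsilon,\qquad\hat{\mathcal H}_\tau-\epsilon-t_{\rm MD}\le\mathcal H_\tau(P).
$$

By (4), $\hat L\le L(\gamma)$ on this event.

**Step 3: Quality.** Put $\bar\gamma=\gamma+2\epsilon+t_{\rm MD}$ and $R_0=8(1+\eta)\bar\gamma$. Choose $\tau_0$ as in (12) for $D_n$.

If $\tau_0\ge\tau_{\min}$, the grid contains some $\tau\in[\tau_0,(1+\eta)\tau_0]$. Applying (6) to $P_n$ gives

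$$
\hat L\ge2\tau\mathcal H_\tau(P_n)-2\tau\bar\gamma\ge D_n(R_0)+\frac{\tau_0R_0}4-2\tau\bar\gamma\ge D_n(R_0).
$$

If $\tau_0<\tau_{\min}$, use (12) at $R=\ln n$, where $D_n$ vanishes. This gives $D_n(R_0)\le\frac14\tau_{\min}\ln n$, and the claim follows from $\hat L\ge0$. ∎

## D Proof of Proposition 6.1

**Step 1: The fitted dither.** If $B=0$, set $z+W=\sqrt{\pi/m}\,G$. If $B=1$, set

$$
z+W=\sqrt{\pi/m}\,\big(\xi_1|G_1|,\dots,\xi_m|G_m|\big).
$$

Since $\mathbb E|G_1|=\sqrt{2/\pi}$, this is a centred dither. The law of $z+W$ is exactly $\mathcal N(0,\frac\pi mI)$. Equations (4) and (7) at $\tau=\pi/m$ give $L(\gamma)\ge1-2\pi\gamma/m$.

**Step 2: Gaussian dither on blocks.** For every $U$, each block is zero given $B=0$ and has covariance $\frac2kI_k$ given $B=1$. Conditioning on $B$ lowers entropy by at most $\ln2$. Gaussian maximum entropy then gives

$$
\bar h\le\ln2+\frac k4\ln(2\pi es^2)+\frac k4\ln\big(2\pi e(s^2+2/k)\big).
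$$

Put $u=1+ks^2$ and $b=e^{-2(\gamma-\ln2)/m}\le1$. Since $k\le m$, the bound (8) is at most

$$
b\sqrt{u^2-1}-u+1.
$$

By Cauchy–Schwarz, $b\sqrt{u^2-1}+\sqrt{1-b^2}\le u$. So (8) is at most $1-\sqrt{1-b^2}$, as claimed.

**Step 3: The loss in leakage.** At $\gamma=2\ln2$, concavity gives $1-b^2=1-16^{-1/m}\ge15/(16m)$. By Step 1 and Theorem 3.2,

$$
D(C\gamma)\ge L(C\gamma)\ge1-\frac{4\pi C\ln2}{m}.
$$

The bound (8) can therefore reach $D(C\gamma)$ only if

$$
C\ge\frac{\sqrt{15m}}{16\pi\ln2}>\frac{\sqrt m}{9}.\qquad∎
$$
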